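# Tight Last-Iterate Rates for Warm-Restart Stochastic Gradient Descent on Non-Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Warm-restart stochastic gradient descent (SGD) with the sine step size returns the last point of its last cycle, but its theory for general non-convex functions concerns a random iterate. This paper asks whether the returned point is nearly stationary. For smooth functions on $\mathbb R^d$ and isotropic Gaussian gradient noise, the answer depends on how often the step size restarts. Consider $l$ cycles of length $T$, and let $N=lT$. If $l\ge d^8T^4$, we prove that the last iterate satisfies $(\mathbb E\|\nabla f\|)^2=O(d^{1/5}N^{-2/5})$, without convexity or the Polyak–Łojasiewicz (PL) condition, and we give a matching lower bound. The same tight rate holds for a constant step size. In contrast, if $l\le\sqrt T$ and $d\ge\ln^2N$, no admissible initial step size yields a polynomial rate.

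**Keywords:** stochastic gradient descent; warm restarts; last iterate; convergence rate

**MSC:** 90C15; 90C26

## 1. Introduction

Stochastic gradient descent is the standard method for training large non-convex models. The warm-restart technique of Loshchilov and Hutter [1] lowers its step size to zero over a cycle and then resets it. The models that are kept are those at the ends of the cycles [1,2].

Soheil Shamaee and Fathi Hafshejani [3] proposed a sine step size for this scheme, following the analysis of the cosine step size in [4]. Their algorithm outputs the end of the final cycle. Under the PL condition, they bound the error at the end of a cycle. Without it, they bound the gradient at an iterate drawn with probability proportional to its step size. Since the sine step size vanishes at the end of a cycle, this distribution gives the returned iterate probability zero. We ask what can be proved about that iterate, and whether restarts matter for it.

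For convex functions, last-iterate rates are well understood, and suitably decaying step sizes make them optimal [5,6]. For smooth non-convex functions, the bound $\mathbb E\|\nabla f\|^2=O(N^{-1/2})$ of Ghadimi and Lan [7] concerns a random iterate. So do recent refinements [8] and the stationarity bounds for Langevin Monte Carlo in [9]. The gradient at the last iterate is known to vanish asymptotically for suitable decaying step sizes [10], but without a rate. Drori and Shamir [11] showed that smoothness and a variance bound alone give no guarantee for an iterate fixed in advance. Some non-degeneracy of the noise is therefore needed, and we take the noise to be Gaussian.

Our methods draw on statistical physics. The thermodynamic uncertainty relation [12] states that a time-homogeneous Markov process must produce entropy to keep time accurately. Versions are known for discrete time [13] and for arbitrary initial states [14], and Lemma 5 is a variant of them. Periodically driven clocks can evade this relation [15], and temperature oscillations can drive a ratchet [16]. These two ideas lie behind the construction in Section 3.3.

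### Contribution

- We prove a non-asymptotic bound for the last iterate of warm-restart SGD on every smooth function that is bounded below. With frequent restarts, or a constant step size, the rate is $O(d^{1/5}N^{-2/5})$. To our knowledge, no last-iterate rate was known for this class.
- We prove a lower bound that matches this rate in both $d$ and $N$.
- We show that long cycles destroy the guarantee. The objective can count the restarts and detect the final decay of the step size, so that the returned point has gradient norm $\Omega(1/\ln N)$.

Section 2 describes the setting. Section 3 proves the bounds, Section 4 combines and discusses them, and Section 5 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm and $a_+=\max\{a,0\}$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. We write $\mathrm{KL}$ for relative entropy and $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$ for the squared Hellinger distance. We use the standard inequalities

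$$H^2(\mu,\nu)\le \mathrm{KL}(\mu\|\nu),\qquad \Big|\int g\,d(\mu-\nu)\Big|\le H(\mu,\nu)\Big(2\int g^2\,d(\mu+\nu)\Big)^{1/2}.\tag{1}$$

## 2. Problem Formulation and Methodology

We minimize $f:\mathbb R^d\to\mathbb R$ from a deterministic point $X_0$ using the update

$$x_{t+1}=x_t-\eta_t\big(\nabla f(x_t)+\xi_t\big).\tag{2}$$

We make the following assumptions.

**A1:** The gradient $\nabla f$ is $L$-Lipschitz.

**A2:** The infimum $f^*$ of $f$ is finite, and $f(X_0)-f^*\le\Delta$.

**A3:** The noise vectors are independent with law $\mathcal N(0,\sigma^2I/d)$, where $\sigma>0$. Thus $\mathbb E\|\xi_t\|^2=\sigma^2$.

We write $F=f-f^*$. Assumptions A1 and A2 imply $\|\nabla f\|^2\le2LF$.

### 2.1. Sine Step Size

For $T\ge2$, the step size of [3] is

$$\eta_t=2\eta_0\sin^2\Big(\frac{T-t}{4T}\pi\Big),\qquad t=1,\dots,T.\tag{3}$$

We measure *time* by the sum of the step sizes used. For any non-negative step sizes that are not all zero, define

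$$h=\sum_{t=1}^T\eta_t,\qquad s_t=\sum_{j=t}^T\eta_j,\qquad v=\frac{\sigma^2}{d}\sum_{t=1}^T\eta_t^2,\qquad \theta=\frac{v}{2h}.$$

These are the duration of a cycle, the time remaining in it, its noise variance per coordinate, and its effective temperature.

**Lemma 1.** *The step sizes (3) are non-increasing and at most $\eta_0$. Moreover,*

$$h\asymp\eta_0T,\qquad \sum_t\eta_t^2\asymp\eta_0^2T,\qquad \theta\asymp\frac{\eta_0\sigma^2}{d},\qquad \eta_t\asymp\eta_0\Big(\frac{s_t}h\Big)^{2/3}.$$

**Proof.** Since $2x/\pi\le\sin x\le x$ on $[0,\pi/2]$, we have $\eta_t\asymp\eta_0(T-t)^2/T^2$. Summation gives $s_t\asymp\eta_0(T-t)^3/T^2$, and the claims follow. □

### 2.2. Warm-Restart SGD

Let $X_k$ be the iterate after $k$ cycles. All cycles use the same step sizes, so $(X_k)$ is a time-homogeneous Markov chain. This is the property of restarts that our upper bound exploits.

We denote the transition density by $P(x,y)$ and write $P\phi(x)=\int\phi(y)P(x,y)\,dy$. In the analysis, the chain is continued beyond $k=l$.

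### 2.3. Algorithm

Algorithm 1 is the method of [3], with the cycles numbered from one. It takes $N=lT$ steps.

> **Algorithm 1** Warm-restart SGD
>
> **Input:** $X_0$, step sizes $\eta_1,\dots,\eta_T$, and the number of cycles $l$.
>
> **for** $k=1,\dots,l$: set $x_1=X_{k-1}$, apply (2) for $t=1,\dots,T$ with fresh noise, and set $X_k=x_{T+1}$.
>
> **Output:** $X_l$.

To state rates, we take $L=\Delta=\sigma=1$ and $0<\eta_0\le1$, which is the range $\eta_0\le1/L$ analyzed in [3]. We then define

$$\mathcal E=\sup_f\big(\mathbb E\|\nabla f(X_l)\|\big)^2,\qquad \eta_*=d^{1/5}N^{-2/5},$$

where the step size is (3) and the supremum is over all $f$ satisfying A1 and A2.

## 3. Convergence

Assumptions A1–A3 hold throughout this section.

### 3.1. Convergence with Short Cycles

Here the step sizes are arbitrary and non-negative, with $\beta:=Lh\le c_0$ for a sufficiently small absolute constant $c_0\le1/4$.

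A large gradient at $X_l$ would make the objective fall quickly at a prescribed moment. We show that the chain is too close to reversible to keep time so accurately.

The first lemma compares a cycle with the Gaussian kernel $\tilde P(x,\cdot)=\mathcal N(x-h\nabla f(x),vI)$.

**Lemma 2.** *Let $Y$ be the end of a cycle started at $x$, and let $G=\nabla f(x)$. Then $Y=x-hG+\sqrt v\,Z+R$, where $Z$ is standard Gaussian and*

$$\|Y-x\|\le2(h\|G\|+M),\qquad \|R\|\le2\beta(h\|G\|+M)\tag{4}$$

*for a random variable $M\ge0$ with $\mathbb EM^2\le Cvd$ and $\mathbb EM^4\le Cv^2d^2$. The differential entropy of $Y$ is at least $\frac d2\ln(2\pi ev)-Cd$, and*

$$\mathrm{KL}\big(P(x,\cdot)\,\|\,\tilde P(x,\cdot)\big)\le C\beta^2\big(d+h\|G\|^2/\theta\big).\tag{5}$$

**Proof.** Set

$$W_t=-\sum_{j<t}\eta_j\xi_j,\quad Z=\frac{W_{T+1}}{\sqrt v},\quad M=\max_{t\le T+1}\|W_t\|,\quad R=-\sum_t\eta_t\big(\nabla f(x_t)-G\big).$$

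Doob's inequality gives the moment bounds. The quantity $D=\max_{t\le T+1}\|x_t-x\|$ satisfies $D\le h\|G\|+M+\beta D$, and $\|R\|\le\beta D$. This proves (4).

Write $W_t=\pi_t\sqrt v\,Z+W_t'$, where $\pi_t=\sum_{j<t}\eta_j^2/\sum_j\eta_j^2\in[0,1]$. The Gaussian process $W'$ is independent of $Z$, and we condition on it. The identity

$$x_t=x+W_t-\sum_{j<t}\eta_j\nabla f(x_j)$$

shows that each $x_t$ is $2\sqrt v$-Lipschitz in $Z$. Hence $\rho(Z)=R/\sqrt v$ is $2\beta$-Lipschitz, and $Z\mapsto Z+\rho(Z)$ is a bi-Lipschitz bijection with Jacobian determinant at least $2^{-d}$. This gives the conditional entropy bound.

By a change of variables and Gaussian integration by parts, the relative entropy of $Z+\rho(Z)$ with respect to $Z$ is

$$\mathbb E\Big[\tfrac12\|\rho\|^2+\operatorname{tr}\nabla\rho-\ln\det(I+\nabla\rho)\Big]\le\tfrac12\mathbb E\|\rho\|^2+4\beta^2d.$$

Here we applied $|\lambda-\ln(1+\lambda)|\le|\lambda|^2$, valid for complex $|\lambda|\le1/2$, to the eigenvalues of $\nabla\rho$. Finally, average over $W'$, using (4), the convexity of relative entropy and the concavity of entropy. □

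Since $\beta\|G\|\sqrt{vd}\le L(h^2\|G\|^2+vd)$, inequality (4) gives

$$\|G\|\,\mathbb E\|R\|+L\,\mathbb E\|Y-x\|^2\le C\big(\beta h\|G\|^2+Lvd\big).\tag{6}$$

Smoothness then yields $\mathbb EF(Y)\le F(x)-\frac h2\|G\|^2+CLvd$. Summing over cycles,

$$\mathbb EF(X_n)+\frac h2\sum_{k<n}\mathbb E\|\nabla f(X_k)\|^2\le\Delta+CLvdn.\tag{7}$$

Let $\mu_k$ be the law of $(X_k,X_{k+1})$, and let $\check\mu_k$ be the law of $(X_{k+1},X_k)$. Define

$$H_k=H(\mu_k,\check\mu_{k+1}),\qquad Q=\Delta+\theta d\ln(2l)+\theta\beta^2d^2l.$$

The next lemma bounds the total irreversibility of the chain. The noise term in (7) is of first order in $\beta$, because $Lv=2\theta\beta$. The last term of $Q$ is of second order, and this gain produces the sharp exponent.

**Lemma 3.** *We have $\sum_{k=1}^lH_k^2\le CQ/\theta$, and $\mathbb EF(X_k)\le CQ$ for all $k\le l+2$.*

**Proof.** For $k\ge1$, let $p_k$ and $S_k$ be the density and differential entropy of $X_k$. The entropy is finite by Lemma 2 and the finiteness of second moments. Put

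$$K_k=\mathbb E\,\mathrm{KL}\big(P(X_k,\cdot)\,\|\,\tilde P(X_k,\cdot)\big),\qquad \nu_k(x,y)=p_{k+1}(y)\tilde P(y,x).$$

Then $\mathrm{KL}(\check\mu_{k+1}\|\nu_k)=K_{k+1}$. The triangle inequality for $H$ and (1) give

$$\tfrac12H_k^2\le \mathrm{KL}(\mu_k\|\nu_k)+K_{k+1}=S_{k+1}-S_k+K_k+K_{k+1}+\mathbb E\ln\frac{\tilde P(X_k,X_{k+1})}{\tilde P(X_{k+1},X_k)}.\tag{8}$$

Expanding the Gaussian densities, we obtain

$$\ln\frac{\tilde P(x,y)}{\tilde P(y,x)}=\frac{\Phi(x)-\Phi(y)}\theta+e(x,y),$$

where $\Phi=F-\frac h4\|\nabla f\|^2$ lies between $F/2$ and $F$, and

$$e(x,y)=\frac1\theta\Big(f(y)-f(x)-\tfrac12\langle\nabla f(x)+\nabla f(y),\,y-x\rangle\Big).$$

The function $e$ is antisymmetric, and $|e(x,y)|\le L\|y-x\|^2/(2\theta)$. By (4), along a cycle we have $|e|\le a+b$, where

$$a=4\beta h\|G\|^2/\theta,\qquad b=8\beta M^2/v.$$

Let $\bar e$ be $e$ clipped to $[-1,1]$. It is antisymmetric and satisfies $\bar e^2\le2(a+b^2)$ and $|e-\bar e|\le a+b^2$. Together with (5), this gives

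$$K_k+\int\big(\bar e^2+|e-\bar e|\big)\,d\mu_k\le C\omega_k,\qquad \omega_k:=\frac{\beta h}\theta\,\mathbb E\|\nabla f(X_k)\|^2+\beta^2d^2.$$

Put $e_k=\int\bar e\,d\mu_k$. Antisymmetry and (1) imply

$$e_k+e_{k+1}=\int\bar e\,d(\mu_k-\check\mu_{k+1})\le\tfrac12H_k^2+C(\omega_k+\omega_{k+1}).$$

Since $|e_k|\le1$, it follows that

$$\sum_{k=1}^ne_k\le1+\frac14\sum_{k=1}^nH_k^2+C\sum_{k=1}^{n+1}\omega_k.$$

Summing (8), we obtain, for $0\le n\le l+1$,

$$\frac14\sum_{k=1}^nH_k^2+\frac{\mathbb EF(X_{n+1})}{2\theta}\le\frac{\mathbb EF(X_1)}\theta+S_{n+1}-S_1+1+C\sum_{k=1}^{n+1}\omega_k.\tag{9}$$

By (7), $\mathbb EF(X_1)\le\Delta+C\theta d$ and $\sum_{k\le l+2}\omega_k\le C(\Delta/\theta+\beta^2d^2l)$. By (4), (7) and the Cauchy–Schwarz inequality,

$$\mathbb E\|X_{n+1}-X_0\|^2\le Cl(h\Delta+vdl)\le Cvd\,l^2\Big(1+\frac\Delta{\theta d}\Big).$$

Gaussians maximize entropy for a given second moment. Together with the entropy bound in Lemma 2, this gives $S_{n+1}-S_1\le Cd\ln(2l)+\Delta/\theta$. Thus the right side of (9) is at most $CQ/\theta$. □

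We will apply Lemma 3 through the functions

$$\phi=\ln(1+F/Q),\qquad \psi=P\phi-\phi,\qquad A=\frac{\|\nabla f\|^2}{Q+F}\le2L.$$

**Lemma 4.** *We have $|\psi+hA|\le\frac12hA+CLvd/Q$.*

**Proof.** Since $\nabla\phi(x)=G/(Q+F(x))$, inequality (6) gives

$$\big|\mathbb E\langle\nabla\phi(x),Y-x\rangle+hA(x)\big|\le C\big(\beta hA(x)+Lvd/Q\big).$$

It remains to bound the Taylor remainder. The local Lipschitz constant of $\nabla\phi$ at a point $z$ is at most $3L/(Q+F(z))$.

If $M\le h\|G\|$, then $\|Y-x\|\le4h\|G\|$. On the segment from $x$ to $Y$ we then have $F\ge F(x)-Ch\|G\|^2\ge F(x)/2$, so the remainder is at most $C\beta hA(x)$ in absolute value. Otherwise $\|Y-x\|\le4M$, and it is at most $CLM^2/Q$. Take expectations and use $\beta\le c_0$. □

The next lemma is the uncertainty relation that we need. Its proof uses only that the chain is time-homogeneous.

**Lemma 5.** *We have*

$$l^2\big(\mathbb E\phi(X_{l+2})-\mathbb E\phi(X_l)\big)^2\le2\Big(\sum_{k=1}^lH_k^2\Big)\sum_{j=0}^1\Big(\operatorname{Var}\phi(X_{l+j+1})+l\,\mathbb E\psi(X_{l+j})^2\Big).$$

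**Proof.** For $1\le k\le l$, put $\phi_k=P^{l-k}\phi$ and $g_k(x,y)=\phi_k(y)-\phi_k(x)$. For every such $k$,

$$\int g_k\,d(\mu_k-\check\mu_{k+1})=\mathbb E\phi_k(X_{k+2})-\mathbb E\phi_k(X_k)=\mathbb E\phi(X_{l+2})-\mathbb E\phi(X_l).$$

Sum over $k$, and apply (1) and the Cauchy–Schwarz inequality. Since $g_k^2$ is symmetric, the left side of the claim is at most

$$2\Big(\sum_kH_k^2\Big)\sum_{j=0}^1\sum_k\int g_k^2\,d\mu_{k+j}.$$

Conditioning on $X_{k+j}$ gives

$$\int g_k^2\,d\mu_{k+j}=\mathbb E\big(\phi_k(X_{k+j+1})-P\phi_k(X_{k+j})\big)^2+\mathbb E\big(P^{l-k}\psi(X_{k+j})\big)^2.$$

The first terms are the mean squared increments of the Doob martingale of $\phi(X_{l+j+1})$, so their sum over $k$ is at most its variance. Each second term is at most $\mathbb E\psi(X_{l+j})^2$ by Jensen's inequality. □

**Theorem 1.** *Under A1–A3, if $Lh\le c_0$, then the output of Algorithm 1 satisfies*

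$$\big(\mathbb E\|\nabla f(X_l)\|\big)^2\le C\left(L\theta d+\frac{Q^{3/2}}{lh\sqrt\theta}+\frac{LQ^2}{l\theta}\right).$$

**Proof.** Let $a=\mathbb EA(X_l)+\mathbb EA(X_{l+1})\le4L$. By the Cauchy–Schwarz inequality and Lemma 3,

$$\big(\mathbb E\|\nabla f(X_l)\|\big)^2\le\mathbb EA(X_l)\cdot\mathbb E\big[Q+F(X_l)\big]\le CQa.$$

Let $b=CLvd/Q$ be the additive term in Lemma 4. If $ha\le8b$, then $Qa\le CL\theta d$, and we are done.

Otherwise, Lemma 4 and $A\le2L$ give

$$\mathbb E\phi(X_l)-\mathbb E\phi(X_{l+2})\ge\frac{ha}4,\qquad \mathbb E\psi(X_{l+j})^2\le Ch^2La\quad(j=0,1).$$

Since $\ln^2(1+s)\le s$ for $s\ge0$, Lemma 3 gives $\operatorname{Var}\phi(X_{l+j+1})\le C$. Lemmas 3 and 5 therefore yield

$$l^2h^2a^2\le C\,\frac Q\theta\,\big(1+lh^2La\big).$$

Hence $a\le C\big(\sqrt{Q/\theta}/(lh)+LQ/(l\theta)\big)$, which proves the theorem. □

**Corollary 1.** *Let $l\ge T$ and $\eta_0=c_0\min\{\eta_*,(dT^2l)^{-1/3}\}$. Then*

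$$\mathcal E\le\begin{cases}C\,d^{1/5}N^{-2/5},& l\ge d^8T^4,\\[2pt] C\,d^{7/3}(T/l)^{2/3},& l<d^8T^4.\end{cases}$$

**Proof.** We have $h\le\eta_0T\le c_0$. By Lemma 1, $Q\le C(1+\eta_0\ln(2l)+d\eta_0^3T^2l)\le C$. Theorem 1 gives

$$\mathcal E\le C\Big(\eta_0+\frac{\sqrt d}{\eta_0^{3/2}N}+\frac d{\eta_0l}\Big).$$

The minimum defining $\eta_0$ equals $\eta_*$ exactly when $l\ge d^8T^4$, and then all three terms are $O(\eta_*)$. Otherwise the first two terms are $O(d/\sqrt l)$ and the third is $O(d^{4/3}(T/l)^{2/3})$. In that case $l^{1/6}\le d^{4/3}T^{2/3}$, which gives the stated bound. □

**Remark 1.** Isotropy is used only to obtain the sharp exponent. Suppose that the noise covariance is $\sigma^2\Gamma/d$ with $\kappa^{-1}I\preceq\Gamma\preceq I$, and let the constants depend on $\kappa$. Lemma 2 holds with $(v\Gamma)^{1/2}Z$ in place of $\sqrt v\,Z$ and covariance $v\Gamma$ in $\tilde P$, by the same proof. Lemmas 4 and 5 are unchanged. The logarithm in (8) becomes

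$$\frac1{4\theta}\Big\langle h\big(\nabla f(y)-\nabla f(x)\big)-2(y-x),\ \Gamma^{-1}\big(\nabla f(x)+\nabla f(y)\big)\Big\rangle .$$

By (6), its mean over a cycle from $x$ is at most $C(h\|G\|^2+Lvd)/\theta$. Summing (8) and using (7) and the same entropy estimate proves Lemma 3, and hence Theorem 1, with $Q=\Delta+\theta d\ln(2l)+Lvdl$. For $L=\Delta=\sigma=1$, $l\ge T$ and $\eta_0=c_0/\sqrt N$, the resulting bound is $O(\sqrt d\,N^{-1/4}+d\sqrt{T/l})$.

### 3.2. A Matching Lower Bound

From now on, $L=\Delta=\sigma=1$, $\eta_0\le1$ and $X_0=0$. The next lemma uses a gentle slope as a clock and places a steeper slope where the run is expected to stop.

**Lemma 6.** *Let $\tau=lh$, $V=lv$ and $D\ge\max\{\sqrt{V\tau},\ln(e+\tau)\}$. There is a function satisfying A1 and A2 for which $\|\nabla f(X_l)\|=1/(10\sqrt D)$ with probability at least $3/4$.*

**Proof.** Number the steps consecutively across cycles, and let $y$ be the first coordinate. We take $f=-\int_0^ym$, where $m\ge0$ is $1$-Lipschitz and $\int_0^\infty m\le1$.

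Write $y_t=z_t+W_t$, where $W_t$ is the accumulated noise and $z_{t+1}=z_t+\eta_tm(y_t)$. By Kolmogorov's inequality, $\max_t|W_t|\le2\sqrt V$ with probability at least $3/4$. We work on this event and put $\gamma_2=1/(10\sqrt D)$.

If $\tau\le D$, take $m(y)=\min\{\gamma_2,(\gamma_2+3\sqrt D-y)_+\}$. Since $V\le\tau$, we always have $y_t\le3\sqrt D$, so $m(y_t)=\gamma_2$.

If $\tau>D$, put $\gamma_1=1/(10\sqrt\tau)$, $a=\gamma_1(\tau-23D)$, $b=a+90\gamma_2D$, and

$$m(y)=\min\big\{\gamma_2,\ \gamma_1+(y-a)_+,\ (\gamma_2+b-y)_+\big\}.$$

Then $\int_0^\infty m\le\gamma_1^2\tau+90\gamma_2^2D+\gamma_2^2\le1$ and $|W_t|\le20\gamma_1D$.

In all steps that begin by time $\tau-43D$, the speed of $z$ is exactly $\gamma_1$. Hence

$$y_t\le\gamma_1\tau+43\gamma_2D+20\gamma_1D\le b$$

throughout the run. In particular, the speed is always at least $\gamma_1$.

From time $\tau-3D$ onward, $p_t:=\gamma_1+z_t-a-20\gamma_1D$ therefore satisfies $p_t\ge\gamma_1$ and $m(y_t)\ge\min\{\gamma_2,p_t\}$. These final steps have total time at least $D$. Each multiplies $p_t$ by at least $1+\eta_t\ge e^{\eta_t/2}$ until $p_t\ge\gamma_2$. Since $\gamma_1e^{D/2}\ge\gamma_2$, the last iterate has $m(y)=\gamma_2$. □

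**Theorem 2.** *Let $d\le N$. For every $\eta_0\in(0,1]$, $T$ and $l$,*

$$\mathcal E\ge c\,d^{1/5}N^{-2/5}(1+h)^{-2/3}.$$

*If $T\le1/\eta_*$, the factor $(1+h)^{-2/3}$ can be omitted.*

**Proof.** Suppose first that $\eta_0\le\eta_*$. Then $V\tau\le\eta_*^3N^2/d=\eta_*^{-2}$ and $\ln(e+\tau)\le CN^{1/5}\le C/\eta_*$. Lemma 6 with $D=C/\eta_*$ gives $\mathcal E\ge c\eta_*$.

Now let $\eta_0>\eta_*$, and take $f(x)=\|x\|^2/4$. The output is a centered isotropic Gaussian. Since $(1-\eta/2)^2\ge e^{-2\eta}$ on $[0,1]$, we have $\mathcal E\ge c\sum\eta_t^2$, where the sum runs over the steps in the last three units of time.

If $h\le2$, these steps include the last $\min\{l,\lceil1/h\rceil\}$ cycles. Their total time is at least $\min\{\tau,1\}\ge c$, so $\mathcal E\ge c\eta_0$ by Lemma 1.

If $h>2$, the steps of the last cycle with $1\le s_t\le3$ have total time at least $1$, and each is at least $c\eta_0h^{-2/3}$. Thus $\mathcal E\ge c\eta_0h^{-2/3}$. This is also at least $ch^{1/3}/T\ge c/T$, which proves the last claim. □

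Corollary 1 and Theorem 2 also hold for a constant step size, with $T=1$ and $h=\eta_0$. Their proofs then use only the first three relations of Lemma 1, which remain valid.

### 3.3. Failure with Long Cycles

Put $\Lambda=\ln N$. In this subsection $N$ is large, $d\ge\Lambda^2$ and $h\ge\Lambda^5$. The notation $o(\cdot)$ refers to $N\to\infty$, uniformly in all other parameters.

Write $x=(u,y)\in\mathbb R^{d-1}\times\mathbb R$, $\xi_t=(\xi_t',\zeta_t)$ and $r=\|u\|$. The index $t$ is the position within the current cycle, and $q_t=(s_t/h)^{1/3}$. The next lemma shows that $r$ reveals the current step size.

**Lemma 7.** *Suppose that $u$ and $n$ start the run at zero and follow*

$$u_{t+1}=(1-\lambda_t\eta_t)u_t-\eta_t\xi_t',\qquad n_{t+1}=(1-\eta_t)n_t-\eta_t\zeta_t,$$

*where $\lambda_t\in[1/4,1]$ is determined by the past. There are absolute constants $C_0\ge1$ and $0<\alpha\le1/(2C_0)$ such that, with $w=C_0\sqrt{\eta_0}$, the following hold throughout the run with probability at least $1/2$:*

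$$r_t\le w\max\{q_t,h^{-1/3}\},\qquad r_t\ge2\alpha wq_t\ \text{ if }s_t\le h-1,\qquad |n_t|\le3\Lambda^{-1/2}r_t.\tag{10}$$

**Proof.** For constant $\lambda_t=\lambda$, the vector $u_t$ is centered Gaussian with covariance $v_t^\lambda I/d$, where

$$v^\lambda_{t+1}=(1-\lambda\eta_t)^2v^\lambda_t+\eta_t^2.$$

The norm of an isotropic Gaussian is stochastically increasing in the norm of its mean. By induction, $r_t$ lies stochastically between the norms obtained for $\lambda=1$ and $\lambda=1/4$. Also, $n_t\sim\mathcal N(0,v_t^1/d)$.

Chi-square and Gaussian tail bounds, with a union bound over the $N$ iterates, show that with probability $1-o(1)$,

$$\tfrac12v_t^1\le r_t^2\le2v_t^{1/4},\qquad n_t^2\le4\Lambda v_t^1/d$$

throughout the run. This gives the third inequality in (10).

The number $v^1_{t+1}$ is a convex combination of $v_t^1$ and $\eta_t/(2-\eta_t)$, with weight $(1-\eta_t)^2$ on the former. The steps are non-increasing within a cycle, so $v_t^1\ge\frac12\eta_t(1-e^{-2(h-s_t)})$. Lemma 1 now gives the second inequality.

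Finally, $v_t^{1/4}\le4\eta_0$ always holds by induction. Within a cycle, therefore,

$$v_t^{1/4}\le4\eta_0e^{-(h-s_t)/4}+\sum_{j<t}\eta_j^2e^{-(s_{j+1}-s_t)/4}\le C\eta_0\Big(\frac{1+s_t}h\Big)^{2/3}.$$

The last step uses Lemma 1, the inequality $s_j\le(1+s_t)(1+s_j-s_t)$, including for $s_1=h$, and comparison with $\int_0^\infty(1+s)e^{-s/4}ds$. This proves the first inequality. □

We now build a track for $y$, with gates that open and close according to $r$. Fix a smooth function $b\ge0$ supported in $[-1,1]$, with $b(0)\ge4$ and $\int b=8$, and let $B(s)=\int_{-\infty}^sb$. Fix a smooth non-decreasing function $\chi$ such that

$$\chi=0\text{ on }[0,\alpha^4],\qquad \chi=\tfrac12\text{ on }[\alpha^3,\alpha^2],\qquad \chi=1\text{ on }[\alpha,\infty).$$

Set

$$a_j=4jw,\qquad y_*=a_{2l-1},\qquad \gamma=1/\Lambda,\qquad \delta=2\alpha w(\Lambda^2/h)^{1/3}.$$

Since $\Lambda^5\le h\le N$ and $\eta_0\ge1/N$, we have $c/N\le\delta\le\min\{w,\gamma\}$. Define

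$$m(y_*+s)=\begin{cases}\min\{w,\ \max\{\delta,-s\}\},&s\le0,\\ \min\{\gamma,\ \max\{\delta,s\},\ (\gamma+\Lambda-s)_+\},&s\ge0,\end{cases}$$

and

$$U(r,y)=-\int_0^ym+w^2\sum_{k=1}^{l-1}\Big[\chi\big(\tfrac rw\big)B\big(\tfrac{y-a_{2k-1}}w\big)+\Big(1-\chi\big(\tfrac rw\big)\Big)B\big(\tfrac{y-a_{2k}}w\big)\Big]+r^2B\big(\tfrac{y-y_*}r\big).$$

The last term is zero at $r=0$. The objective is

$$f(u,y)=\tfrac14\|u\|^2+\epsilon\,U(\|u\|,y).\tag{11}$$

**Lemma 8.** *For a sufficiently small absolute constant $\epsilon>0$, the function (11) satisfies A1 and A2 with $L=\Delta=1$. Moreover, $\nabla_uf=\lambda(u,y)\,u$ with $\lambda\in[1/4,1]$.*

**Proof.** The function $m$ is $1$-Lipschitz. The middle term of $U$ equals

$$w^2\sum_kB\big(\tfrac{y-a_{2k}}w\big)+w^2\chi\big(\tfrac rw\big)\sum_k\Big[B\big(\tfrac{y-a_{2k-1}}w\big)-B\big(\tfrac{y-a_{2k}}w\big)\Big].$$

The second sum lies in $[0,8]$, the translates of $b$ have disjoint supports, and $\chi$ is constant near zero. Hence this term has Hessian bounded by $C$ in $(u,y)$, and its $r$-derivative is at most $Cr$ in absolute value.

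The last term of $U$ is homogeneous of degree two in $(u,y-y_*)$ and smooth away from the origin, so its gradient is $C$-Lipschitz. Its $r$-derivative is $r(2B(s)-sb(s))$ with $s=(y-y_*)/r$, which is $O(r)$. This proves A1 and the last claim.

For $y\le0$, we have $U\ge0$. For $0\le y\le y_*$, at least $y/(8w)-2$ of the terms $B((y-a_{2k})/w)$ equal $8$, while $\int_0^ym\le wy$. Also, $\int_{y_*}^\infty m\le2$. Thus $U\ge-16w^2-2\ge-C$ everywhere. Since $f(0)=0$, A2 follows. □

**Theorem 3.** *Let $N$ exceed an absolute constant, and suppose that $d\ge\ln^2N$ and $h\ge\ln^5N$. On the function (11), Algorithm 1 with the sine step size satisfies*

$$\mathbb P\Big(\|\nabla f(X_l)\|\ge\frac c{\ln N}\Big)\ge\frac12.$$

**Proof.** By Lemma 8, Lemma 7 applies. We work on the event (10), where in particular $r_t\le w$. Let $J=-\partial_yU$ and $z_t=y_t-n_t$. Since $J$ is $C$-Lipschitz in $y$,

$$z_{t+1}=z_t+\epsilon\eta_t\big(J(r_t,z_t)+o(r_t)\big).\tag{12}$$

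For small $\epsilon$, the map $z\mapsto z+\epsilon\eta_tJ(r_t,z)$ is increasing. Consequently, $z$ cannot cross a point $a$ upward while $J(r_t,a)\le-r_t$; we then call $a$ *closed*. Likewise, it cannot cross $a$ downward while $J(r_t,a)\ge r_t$. Since $J(r_t,a_j-w)=w$ for $0\le j\le2l-1$, these points are never crossed downward.

*Counting the cycles.* We claim that cycle $k$ starts with $z\in[a_{2k-2}-w,\,a_{2k-2}]$. This holds for $k=1$. Suppose that it holds for some $k<l$.

The steps with $s_t>h-1$ take time at most $2$ and advance $z$ by at most $4\epsilon w$, so afterward $z\le a_{2k-1}$. For the rest of the cycle, (10) gives the following, where $\chi$ stands for $\chi(r_t/w)$.

| Range of $q_t$ | Value of $\chi$ | Consequence |
|---|---|---|
| $q_t\ge1/2$ | $\chi=1$ | $J=w$ on $[a_{2k-2}-w,\ a_{2k-1}-w]$ |
| $q_t\ge\alpha^2$ | $\chi\ge1/2$ | $a_{2k-1}$ is closed |
| $q_t<\alpha^2$ | $\chi\le1/2$ | $a_{2k}$ is closed |
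| $q_t\le\alpha^4$ | $\chi=0$ | $J=w$ on $[a_{2k-1}-w,\ a_{2k}-w]$ |

The first and last ranges each last for time at least $ch$. By (12), crossing the corresponding interval takes time at most $8/\epsilon+1$. The middle two rows prevent overshooting. Hence the cycle ends with $z\in[a_{2k}-w,a_{2k}]$, proving the claim.

*Waiting in the last cycle.* As before, $z\le y_*$ after the initial steps, and $z$ reaches $y_*-w$ while $q_t\ge1/2$. For $\Lambda^2\le s_t\le h-1$, (10) gives $r_t\ge\delta$. Thus

$$J(r_t,y_*)\le\delta-4r_t\le-r_t,$$

and $y_*$ is closed.

Less than $\Lambda^2$ time then remains. During it, $r_t\le C_0\gamma$ and $J\le\gamma$ on $[y_*,\infty)$. By (12) and monotonicity, $\max\{z_t,y_*\}$ grows at speed at most $2\epsilon\gamma$. Therefore $z_t\le y_*+\Lambda$ until the end.

*Release.* Once $s_t\le\Lambda^{3/2}$, (10) gives $r_t=o(\delta)$. On $[y_*-w,y_*+\Lambda]$, we then have $m\ge\delta$ and $J=m+o(\delta)$. Thus $z$ increases at speed at least $\epsilon m(z)/2$.

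The distance from $z$ to $y_*$ shrinks exponentially until $z\ge y_*-\delta$. Next, $z$ passes $y_*+\delta$ in bounded time. The distance then grows exponentially until it reaches $\gamma$. Since $\delta\ge c/N$, all of this takes time $O(\Lambda)=o(\Lambda^{3/2})$.

The run therefore ends with $z\in[y_*+\gamma,y_*+\Lambda]$. There $|\partial_yf|=\epsilon(\gamma+o(\delta))\ge\epsilon/(2\Lambda)$. □

## 4. Results and Discussion

### 4.1. The Role of Restarts

The three theorems combine as follows.

**Corollary 2.** *For the sine step size with $0<\eta_0\le1$, the following hold.*

*I. If $l\ge d^8T^4$, then $\inf_{\eta_0}\mathcal E\asymp d^{1/5}N^{-2/5}$.*

*II. If $N$ is large and $\ln^2N\le d\le N$, then every choice of $\eta_0$, $T$ and $l$ has $\mathcal E\ge c\,d^{1/5}N^{-2/5}/\ln^4N$.*

*III. If $N$ is large, $d\ge\ln^2N$ and $l\le\sqrt T$, then every $\eta_0$ has $\mathcal E\ge c/\ln^7N$.*

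**Proof.** In item I, we have $d\le N$ and $T\le1/\eta_*$, so Corollary 1 and Theorem 2 apply.

If $h\ge\ln^5N$, items II and III follow from Theorem 3. Otherwise, item II follows from Theorem 2. For item III, Lemma 1 gives $\eta_0\le C\ln^5N/T$, and so

$$V\tau\le\eta_0^3l^2T^2/d\le C\ln^{13}N.$$

Apply Lemma 6 with $D=C\ln^7N$. □

For example, take $d=\lceil\ln^2N\rceil$. Spending all $N$ steps on one sine cycle leaves a worst-case error that is inverse polylogarithmic, however $\eta_0$ is tuned. Spending them on cycles of bounded length gives $N^{-2/5}$ up to logarithms. Restarts thus provably help the point that the algorithm returns.

The exponent $2/5$ is smaller than the exponent $1/2$ available for a random iterate [3,7], so returning the last iterate has a polynomial cost. All conclusions also hold for the cosine step size, which satisfies Lemma 1 and vanishes at $t=T$.

### 4.2. Limitations

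The noise is Gaussian and independent of the iterate, so general mini-batch noise is not covered. The upper bounds control the first moment of the gradient norm.

We do not determine the best rate for $\sqrt T<l<d^8T^4$. In fixed dimension, Corollary 1 gives convergence whenever $l/T\to\infty$, while Theorem 3 requires dimension at least $\ln^2N$. The hard functions depend on the schedule and describe worst-case behavior. No numerical experiments are reported.

## 5. Conclusions

We studied the point returned by warm-restart SGD on smooth non-convex functions with Gaussian noise. Frequent restarts make it nearly stationary, at the tight rate $d^{1/5}N^{-2/5}$. Long cycles allow the objective to detect when the run will end, and they rule out every polynomial rate in polylogarithmic dimension. It remains open to locate the transition between these regimes and to treat state-dependent noise.
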